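# Stable explanations can be forged, and one example is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Small changes to an input can steer its explanation map towards a chosen target without changing the prediction. The usual remedy is to make the explanation more stable. We prove that stability makes this attack computationally easy, for every network and every explanation method, when the inputs are Gaussian or are generated from a Gaussian code. Suppose that an explanation tolerates random noise of size $\sigma$ per coordinate and that, together with the prediction, it can be stored in $k$ nats. Then a polynomial-time black-box attack gives one input the explanation of another input with the same prediction. The perturbation has norm $O(\sqrt k/\sigma)$, whatever the dimension. For an arbitrary target, suppose that some attack, however expensive, reaches it at radius $r$ in a way that survives such noise. Then one manipulated example suffices to reach it from most other inputs with the same prediction, in polynomial time and at radius essentially $r/\sigma^2$. Both powers of $\sigma$ are optimal. Earlier algorithms with guarantees for arbitrary models take time exponential in $k$.

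## 1 Introduction

Dombrowski et al. [1] found experimentally that six popular explanation methods can be made to display a prescribed map. In their main experiment, one image is perturbed until it has the explanation of a second image, while its network output is held fixed. They bounded the change of a gradient explanation by the curvature of the network's level sets, and proposed smoothing as a defence.

Such a bound describes when an attack must fail. It does not say why a whole prescribed map can be matched, or why gradient descent finds the match. Concentration of measure gives a partial answer: a target that occurs naturally with probability $e^{-k}$ can be found within distance $O(\sqrt k)$ of most inputs. However, the known general algorithms need time $e^{\Omega(k)}$ to find it. A defender could therefore hope that manipulations of a well-designed explanation exist but cannot be computed.

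We show that this hope fails for stable explanations, and we determine how much protection computational hardness can give against black-box attacks. Nothing is assumed about the architecture, the training or the explanation rule. The results thus bear on both directions left open in [1]: a theory that covers propagation-based methods, and the prospects of a defence by modified training.

Our contributions are as follows:

- We give a black-box attack that runs in polynomial time even when the target is exponentially rare. It needs one input that already has the desired explanation and output (Theorem 1).
- We deduce that stable, compressible explanations can be swapped between inputs with the same output (Theorem 2). For arbitrary targets, the attack is within a factor $O(\sigma^{-2})$ of the best noise-tolerant attack of unlimited cost, up to an additive term (Theorem 3).
- We apply this to SmoothGrad and $\beta$-smoothing. We also prove that both bounds are optimal up to logarithms and that the example input cannot be dispensed with (Theorem 4).

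### 1.1 Related work

Input manipulations of explanations were demonstrated in [1, 2, 3]. The existence theorem of [4] changes the model, whereas our model is fixed. The guarantees for smoothed or regularized explanations in [1, 6, 7, 8] show that sufficiently small perturbations do no harm. We bound the perturbation that an efficient attacker needs from the other side.

The existence of small adversarial perturbations for arbitrary models follows from Gaussian concentration [9, 10]. Algorithmic versions of concentration were developed in [11, 12]. The closest result to ours is by Beigi, Etesami, Mahmoody and Najafi [13]. Using membership queries, they move a Gaussian point into any set of measure $e^{-R}$ at distance $O(\sqrt R)$ in time $\mathrm{poly}(d,e^R)$. We obtain time $\mathrm{poly}(d,R,1/\sigma)$. In exchange we need noise tolerance and one example, and we lose a factor $1/\sigma$ in distance. That hardness can help in specially constructed learning problems was shown in [14].

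Several ingredients are known. Gradient attacks on smoothed models appear in [15], and Langevin dynamics with decreasing smoothing in [16]. Driving two diffusions with the same noise is classical and is used for image editing in [17]. The link between transport cost and entropy dissipation goes back to [18]. Our central estimate combines the forward and backward martingales of Lyons and Zheng [19], in the spirit of Jarzynski's identity [20]. The lower bound uses the random ball partition of [21].

## 2 Manipulating explanations

Let $g$ be a network on $\mathbb R^d$ and $h$ an explanation map. Both are only assumed to be measurable. The *output* $c(x)$ is the discrete part of $g(x)$ that the attacker must preserve, such as the predicted class or a rounded probability vector.

The input $X$ has law $\gamma=\mathcal N(0,I_d)$, so its norm is about $\sqrt d$. For data of the form $G(X)$ with a Lipschitz generator $G$, as in [10], our results apply to $g\circ G$ and $h\circ G$. Noise and attack then act on the latent code, and the Lipschitz constant converts our bounds to pixel space.

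We write $H(c)$ for the entropy of $c(X)$, $I$ for mutual information, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. A *twin* of $X$ is a fresh sample $X'$ from $\gamma$ conditioned on $c(X')=c(X)$. A noisy copy of a point $z$ is
$$z^\sigma=\rho z+\sigma\xi,\qquad \rho=\sqrt{1-\sigma^2},$$
where $\xi\sim\gamma$ is fresh. Throughout, $0<\sigma\le 1/2$. We put $\rho_1=\sqrt\rho$ and $\sigma_1=\sqrt{1-\rho}\ge\sigma/\sqrt2$. Two noise steps of size $\sigma_1$ make one step of size $\sigma$.

A *task* $T$ specifies a target map and an output. It comes with a loss $\ell_T:\mathbb R^d\to[0,1]$ that measures the mismatch in both. The attacker is given $X$ and a *seed* $S$, which is an input that already solves the task but may be far from $X$. The attacker seeks a point $Z$ with three properties:

1. The loss $\ell_T(Z)$ is small.
2. The distance $\|Z-X\|$ is much smaller than $\sqrt d$.
3. $Z$ is computed in polynomial time.

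Time counts evaluations of $\ell_T$, Gaussian samples and operations on real numbers.

### 2.1 Manipulation method

The attack of [1] runs gradient descent on a perturbation of a fixed image. We instead let the underlying image move along a random path that ends near $X$. The perturbation is initialized so that the perturbed image equals the seed. Weight decay then shrinks the perturbation, while gradient steps keep the loss low. The loss is smoothed, and the smoothing is reduced during the run.

The smoothing is by the Ornstein–Uhlenbeck semigroup
$$P_uf(z)=\mathbb E f\big(e^{-u}z+\sqrt{1-e^{-2u}}\,\xi\big),$$
whose generator is $\mathcal L=\Delta-z\cdot\nabla$. Its gradient needs only function values:
$$\nabla P_uf(z)=\frac{e^{-u}}{\sqrt{1-e^{-2u}}}\;\mathbb E\Big[\xi\, f\big(e^{-u}z+\sqrt{1-e^{-2u}}\,\xi\big)\Big].\tag{1}$$

Given parameters $\eta\in(0,1]$ and $R\ge1$, set $\tau=-\log\rho$, $\lambda=5R/\eta$ and $\Theta=\log(3R+3d)$. For $0\le t\le\Theta$ define
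$$a_t=\frac\tau2\,\frac{e^{t-\Theta}}{1-e^{-\Theta}},\qquad \tau_t=\tau-\int_0^ta_s\,ds,\qquad V_t=\lambda P_{\tau_t}\ell_T .\tag{2}$$
The smoothing time $\tau_t$ falls from $\tau$ to $\tau/2$. With a step size $\varepsilon$ dividing $\Theta$ and a batch size $N$, the attack is the following.

1. Set $U_\Theta=X^{\sigma_1}$. Sample backwards by $U_{t-\varepsilon}=e^{-\varepsilon}U_t+\sqrt{1-e^{-2\varepsilon}}\,\xi$, with fresh $\xi$ each time.
2. Set $\delta_0=S-U_0$.
3. For $t=0,\varepsilon,\dots,\Theta-\varepsilon$, estimate $\nabla V_t(U_t+\delta_t)$ from $N$ fresh samples in (1). Let $b_t$ be the projection of this estimate onto the ball of radius $2\lambda/\sigma$. Set $\delta_{t+\varepsilon}=e^{-\varepsilon}\delta_t-(1-e^{-\varepsilon})b_t$.
4. Return $Z=X+\rho_1\delta_\Theta$.

## 3 Theoretical considerations

We begin with the intuition. The perturbed image $W_t=U_t+\delta_t$ follows Langevin dynamics in the potential $\|z\|^2/2+V_t(z)$. This dynamics may take exponentially long to mix, and we do not need it to mix. The perturbation forgets its initial value at rate one in any case. What remains of it is an average of the recent forces $-\nabla V_t(W_t)$.

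It is therefore enough to show that these forces are small, and this is the purpose of reducing the smoothing. A formal calculation gives
$$\frac{d}{dt}\Big[\mathrm{KL}(\mathrm{law}(W_t)\,\|\,\gamma)+\mathbb EV_t(W_t)\Big]\le-\frac{a_t}2\,\mathbb E\|\nabla V_t(W_t)\|^2 .$$
The bracket is nonnegative, so its initial value bounds the weighted sum of squared forces. The schedule (2) makes these weights proportional to those of the average. A similar schedule, called beta growth, is used in [1] as an optional numerical aid. In our analysis it is the source of the bound.

The appendix proves a rigorous form of this estimate and derives the following.

**Theorem 1.** *Let $X\sim\gamma$. Let the random task and seed $(T,S)$ be independent of $X$ given $c(X)$. Suppose that*
$$\mathbb E\,\ell_T(S^\sigma)\le\eta,\qquad \mathbb P\big(c(X^\sigma)\ne c(X)\big)\le\eta,\qquad H(c)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid T)\,\|\,\gamma\big)\le R .$$
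*There are choices of $1/\varepsilon$ and $N$, polynomial in $d,R,1/\sigma,1/\eta$ and depending on nothing else, for which the attack satisfies*
$$\mathbb E\,\ell_T(Z)\le3\eta,\qquad \|Z-X\|_{L^2}\le\frac{14\sqrt R}{\sigma}.$$

To compare with [13], take $c$ constant and let the loss be the indicator of the complement of a set $A$. Suppose that the core $\{z:\mathbb P(z^\sigma\notin A)\le\eta\}$ has measure at least $e^{-R}$. Given one Gaussian sample from the core, the attack moves $X$ into $A$ with probability at least $1-3\eta$. Its running time is polynomial in $R$.

**Natural targets.** When the target is the explanation of a second input, that input is itself a seed. Let $D\le1$ be any metric on explanation maps that the attacker can evaluate. We call the pair $(c,h)$ *$(\sigma,\eta)$-stable* if
$$\mathbb P\big(c(X^\sigma)\ne c(X)\big)\le\eta,\qquad \mathbb E\,D\big(h(X^\sigma),h(X)\big)\le\eta .$$
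This condition concerns random noise only. It permits discontinuous explanations, such as gradients of relu networks.

A *$(k,\eta)$-compression* of $h$ is a possibly randomized map $\hat h$ such that
$$I(X;\hat h(X))\le k,\qquad \mathbb E\,D(h(X),\hat h(X))\le\eta.$$
Any encoding of the heatmap in $k/\log 2$ bits with mean error at most $\eta$ is an example.

**Theorem 2.** *Let $(c,h)$ be $(\sigma,\eta)$-stable, with $\eta\le1/10$, and let $\hat h$ be a $(k,\eta)$-compression. Given $X$, a twin $X'$ and $\hat h(X')$, a polynomial-time black-box attack finds $Z$ with*
$$\mathbb P\big(c(Z)\neq c(X)\big)+\mathbb E\,D\big(h(Z),h(X')\big)\le10\eta,\qquad \|Z-X\|_{L^2}\le\frac{14\sqrt{k+2H(c)+1}}{\sigma}.$$

**Arbitrary targets.** Now fix any target $h^t$, for instance a line of text. Let $\ell_c$ be any loss for the task of displaying $h^t$ with output $c$. Some targets cannot be reached at all, so the right comparison is with the best possible attack.

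A *$\sigma$-robust manipulation* of radius $r$ and error $\eta$ is a possibly randomized map $\delta$, of any computational cost, such that
$$\|\delta(X)\|_{L^2}\le r,\qquad \mathbb E\,\ell_{c(X)}\big(X^\sigma+\delta(X)\big)\le\eta .$$
In words, the perturbation works when the underlying input is replaced by a noisy copy.

**Theorem 3.** *Let $\delta$ be such a manipulation, and suppose that $\mathbb P(c(X^\sigma)\ne c(X))\le\eta$. Given $X$ and the single pair $(X',\delta(X'))$, where $X'$ is a twin of $X$, an attack running in time $\mathrm{poly}(d,r,H(c),1/\sigma,1/\eta)$ finds $Z$ with*
$$\mathbb E\,\ell_{c(X)}(Z)\le3\eta,\qquad \|Z-X\|_{L^2}\le\frac{30\,r}{\sigma^2}+\frac{20\sqrt{2H(c)+1}}{\sigma}.$$

Two consequences follow. First, the perturbation in Theorem 2 is a vanishing fraction of the input norm whenever $k+H(c)+1\ll\sigma^2d$. This holds for every explanation method, however the network was trained. Second, the expensive part of a manipulation needs to be done only once for each output. By Markov's inequality, one example per output can be fixed in Theorem 3 and reused for all inputs, with a constant-factor loss in both bounds.

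## 4 Robust explanations

The two defences studied in [1] supply the stability of the explanation that our theorems require. We first consider SmoothGrad [5], applied to any method whose normalized heatmap is displayed on $m$ cells.

**Corollary 1.** *Let $h_0$ be any measurable map from $\mathbb R^d$ to the unit ball of $\mathbb R^m$, and let $h(z)=\mathbb E\,h_0(z+s\xi)$. Let $D$ be half the Euclidean distance and $\eta\le1/10$. If $\sigma\le\eta s$ and $\mathbb P(c(X^\sigma)\ne c(X))\le\eta$, then Theorem 2 applies with $k=m\log(9/\eta)$.*

For $\beta$-smoothing, every manipulation is automatically robust. Let $g$ be a scalar relu network with weight matrices $A_1,\dots,A_J$. Let $h$ be the full-resolution gradient of the same network with $\mathrm{softplus}_\beta$ in place of relu. Put
$$C_0=\prod_{l}\|A_l\|_F,\qquad C_1=C_0\sum_j\prod_{l\le j}\|A_l\|_F .$$
The quantity $\beta C_1$ is the Hessian bound behind the robustness theorem of [1].

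**Corollary 2.** *Let $h^t$ be any target and $\eta\le1/10$. Suppose that some map $\delta$ with $\|\delta(X)\|_{L^2}\le r$ achieves*
$$\mathbb E\min\big\{1,\ \|h(Y)-h^t\|+|g(Y)-g(X)|\big\}\le\eta\quad\text{at } Y=X+\delta(X).$$
*Put $1/\sigma=2+2\beta C_1/\eta+2C_0/\eta^2$. For a suitable rounding $c$ of $g$, the attack of Theorem 3 makes this expectation at most $10\eta$ at $Y=Z$, with*
$$\|Z-X\|_{L^2}\le 30\,r/\sigma^2+O\Big(\sqrt{\log(2+C_0/\eta)}\,/\sigma\Big).$$

Lowering $\beta$ may increase the radius $r$ that any attacker needs, as [1] intends. It also tightens our bound on the gap between efficient and unlimited attackers.

Theorem 2 leaves a defender two options. The first is an explanation that carries much information about the input. This does give protection.

**Proposition 1.** *Let $X'$ be a twin of $X$. Suppose that a perturbation $\delta$, depending on $X$ and $X'$, has $\|\delta\|_{L^2}\le r$ and $\mathbb E\,D(h(X^\sigma+\delta),h(X'))\le\eta$. Then $h$ has a $(k,\eta)$-compression with $k=H(c)+r^2/(2\sigma^2)$.*

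Our attack also has a variant that returns robust manipulations (see the end of Appendix A.1). Thus, for a stable explanation, the cost of robustly swapping maps lies between $\sigma\sqrt k$ and $\sqrt k/\sigma$, where $k$ is the optimal compression rate. This holds up to constants, the term $H(c)$, and constant-factor changes in $\eta$ and $\sigma$.

The second option is an unstable explanation, that is, a small $\sigma$. The next theorem shows that instability can give essentially as much protection as our bounds allow.

**Theorem 4.** *Let $0<\eta\le1/200$. Let $n,m,p$ be positive integers with $p\ge u:=m+\log_2(9/\eta^2)$. Put $d=np$ and $\sigma=\eta/(500\sqrt p)$. Let $c$ be constant and $D$ the normalized Hamming distance. There is a random map $h:\mathbb R^d\to\{\pm1\}^{nm}$ with the following properties, where probabilities include the choice of $h$.*

*(a) The pair $(c,h)$ is $(\sigma,\eta)$-stable.*

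*(b) The target $h^t=(1,\dots,1)$, with loss $D(h(\cdot),h^t)$, has a $\sigma$-robust manipulation $\delta$ of error $\eta$ and radius $r=\frac{u+1}{12}\sqrt{n/p}$.*

*(c) Let an attacker make $q$ queries to $h$. Give it $X$, and either a twin $X'$ with target $h(X')$, or the pair $(X',\delta(X'))$ with target $h^t$. Then its result $Z$ satisfies*
$$\mathbb P\Big(D\big(h(Z),\mathrm{target}\big)\le\tfrac18\ \text{ and }\ \|Z-X\|^2<\tfrac d{32}\Big)\le n(q+2)e^{-m/8}.$$

*(d) If the attacker is given only $X$ and $h^t$, then $\mathbb P(D(h(Z),h^t)\le\frac18)\le n(q+1)e^{-m/8}$, however large the perturbation.*

Fix $\eta$ and choose $m=\lceil8\log(10n(q+2))\rceil$. The map is its own compression, with $k=nm\log2$. By (c) and Markov's inequality, any $q$-query attack with mean error at most $10\eta$ needs a perturbation of order
$$\sqrt d\ \asymp\ \frac{\sqrt k}{\sigma\sqrt m}\ \asymp\ \frac{r}{\sigma^2m}.$$
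For polynomially many queries, $m$ is logarithmic. Hence Theorems 2 and 3 are both optimal up to logarithmic factors. By (d), the seed is necessary.

## 5 Conclusion

We have proved that targeted manipulation is computationally easy for any stable explanation once one suitable example is known. For a fixed noise tolerance, the cost of swapping explanations is governed by the information they carry about the input. Computational hardness can add a factor of order $\sigma^{-2}$ to the cost of a robust manipulation, and essentially no more. A training procedure that keeps explanations stable and concise therefore cannot prevent them from being swapped.

The results concern random inputs with a Gaussian code and Euclidean perturbations. We have not optimized the polynomial running time or tested the attack experimentally. Theorem 4 is a lower bound for query access. It remains open whether a small network with public weights can be equally hard to attack.

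## Appendix A: Proofs

### A.1 Theorem 1

**Proof.** There are five steps. Steps 1 and 2 establish an exponential inequality when the seed and the input are independent Gaussians. Step 3 transfers it to their true law. Steps 4 and 5 bound the perturbation and the loss.

Extend $U$ to all times in $[0,\Theta]$ by running the Ornstein–Uhlenbeck process backwards from $U_\Theta$. Keep $b_t$ constant between grid points. The iteration then agrees at grid points with
$$\delta_t=e^{-t}\delta_0-\int_0^te^{s-t}b_s\,ds.\tag{3}$$
Put $W_t=U_t+\delta_t$, so that $W_0=S$. The function $V_t$ is smooth, with $0\le V_t\le\lambda$. By (1), $\|\nabla V_t\|\le\lambda/\sigma_1\le2\lambda/\sigma$. Since $\sigma^2/2\le\tau\le0.15$ and $e^{-\Theta}\le1/6$, (2) gives
$$\partial_tV_t=-a_t\mathcal LV_t,\qquad \frac{\sigma^2}4e^{t-\Theta}\le a_t\le1.\tag{4}$$

Below, integrals run over $[0,\Theta]$ and integrands are evaluated at $W_t$. Define
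$$\mathcal A=V_\Theta(W_\Theta)-V_0(W_0)+\frac12\int a_t\|\nabla V_t\|^2dt,$$
$$e_t=b_t-\nabla V_t(W_t),\qquad \mathcal E=\int\|e_t\|^2dt .$$

**Step 1: exact gradients.** Fix the task. Let $P^\circ$ be the law of the solution of
$$dW_t=-(W_t+\nabla V_t)\,dt+\sqrt2\,dB_t,\qquad W_0\sim\gamma.$$
We claim that
$$\mathbb E_{P^\circ}\,e^{\mathcal A/2}\le1.\tag{5}$$

Let $Q$ be the law of the stationary Ornstein–Uhlenbeck process, which is the case $V=0$. For any smooth $f_t$, Itô's formula shows that
$$\exp\Big(f_\Theta(W_\Theta)-f_0(W_0)-\int\big(\partial_tf_t+\mathcal Lf_t+\|\nabla f_t\|^2\big)dt\Big)$$
is the final value of a positive local $Q$-martingale starting at one. Its mean is therefore at most one. The law $Q$ is invariant under time reversal, so the same bound holds for
$$\exp\Big(f_0(W_0)-f_\Theta(W_\Theta)-\int\big(-\partial_tf_t+\mathcal Lf_t+\|\nabla f_t\|^2\big)dt\Big).$$
Apply Cauchy–Schwarz to the geometric mean of these two variables, with $f=-\phi$. This gives
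$$\mathbb E_Q\exp\int\big(\mathcal L\phi_t-\|\nabla\phi_t\|^2\big)dt\le1.\tag{6}$$

Since $\nabla V_t$ is bounded, Girsanov's theorem gives
$$\frac{dP^\circ}{dQ}=\exp\Big(-\frac1{\sqrt2}\int\nabla V_t\cdot dB_t-\frac14\int\|\nabla V_t\|^2dt\Big),$$
where $B$ is the driving Brownian motion under $Q$. By Itô's formula and (4),
$$V_\Theta(W_\Theta)-V_0(W_0)=\int(1-a_t)\mathcal LV_t\,dt+\sqrt2\int\nabla V_t\cdot dB_t .$$
The stochastic integrals cancel in the product
$$e^{\mathcal A/2}\,\frac{dP^\circ}{dQ}=\exp\int\Big(\frac{1-a_t}2\,\mathcal LV_t-\frac{1-a_t}4\,\|\nabla V_t\|^2\Big)dt .$$
As $1-a_t\ge(1-a_t)^2$, inequality (6) with $\phi_t=(1-a_t)V_t/2$ proves (5).

**Step 2: estimated gradients.** Keep the task fixed. Let $P$ be the law of the whole attack when $S$ and $X$ are independent samples from $\gamma$. Then $U$ is a stationary Ornstein–Uhlenbeck process. It is independent of $S$ and of the samples used for gradient estimation, all of which we place in the initial sigma-field. By reversibility, $dU_t=-U_t\,dt+\sqrt2\,dB_t$ for a Brownian motion $B$. Hence
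$$dW_t=-(W_t+b_t)\,dt+\sqrt2\,dB_t,\qquad W_0\sim\gamma,$$
with $b$ bounded and adapted.

We first show that $\varepsilon$ and $N$ can be chosen so that
$$\mathbb E_P\,e^{2\mathcal E}\le2.\tag{7}$$
Let $\Lambda$ denote a polynomial in $d,\lambda,1/\sigma$ that may change from line to line. We use the subgaussian norm $\|Y\|_\psi=\inf\{v>0:\mathbb E_Pe^{\|Y\|^2/v^2}\le2\}$.

Differentiating the Gaussian kernel shows that the partial derivatives of $V_t$ of orders one to three are $O(\lambda\sigma^{-3})$. Together with (4), this gives
$$\|\nabla V_t(z)-\nabla V_s(z')\|\le\Lambda\big(\|z-z'\|+|t-s|(1+\|z'\|)\big).$$
The process $W_t$ is a stationary Ornstein–Uhlenbeck process started at $S$, minus $\int_0^te^{v-t}b_v\,dv$. This integral has norm at most $2\lambda/\sigma$ and is $4\lambda/\sigma$-Lipschitz in $t$. If $s$ is the last grid point up to $t$, it follows that $\|W_s\|_\psi\le\Lambda$ and $\|W_t-W_s\|_\psi\le\Lambda\sqrt\varepsilon$.

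Given $W_s$, each coordinate of the sampling error at time $s$ is an average of $N$ independent centred variables of subgaussian norm $O(\lambda/\sigma)$. The projection does not increase the error, because $\nabla V_s$ lies in the ball. Therefore
$$\|e_t\|_\psi\le\Lambda\big(\sqrt\varepsilon+N^{-1/2}\big).$$
Polynomial choices of $1/\varepsilon$ and $N$ make this at most $(2\Theta)^{-1/2}$. Jensen's inequality gives $e^{2\mathcal E}\le\Theta^{-1}\int e^{2\Theta\|e_t\|^2}dt$, and (7) follows.

Now put $M=\exp\big(\frac1{\sqrt2}\int e_t\cdot dB_t-\mathcal E/4\big)$. By Girsanov's theorem, $W$ has law $P^\circ$ under the measure $M\,dP$. Moreover,
$$M^{-2}=\exp\Big(-\sqrt2\int e_t\cdot dB_t-\mathcal E\Big)\,e^{3\mathcal E/2},$$
and the first factor has mean one. Cauchy–Schwarz and (7) give $\mathbb E_PM^{-1}\le\sqrt2$. A second application, together with (5), gives
$$\mathbb E_P\,e^{\mathcal A/4}\le\big(\mathbb E_P[Me^{\mathcal A/2}]\big)^{1/2}\big(\mathbb E_PM^{-1}\big)^{1/2}\le2^{1/4}.\tag{8}$$
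Finally, $\delta_0\sim\mathcal N(0,2I_d)$ under $P$, so
$$\mathbb E_P\,e^{\|\delta_0\|^2/8}=2^{d/2}.\tag{9}$$

**Step 3: the true law.** By the chain rule and the conditional independence assumption,
$$\mathrm{KL}\big(\mathrm{law}(T,S,X)\,\|\,\mathrm{law}(T)\otimes\gamma\otimes\gamma\big)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid T)\,\|\,\gamma\big)+I(X;T,S)\le R .$$
Adjoining the attack's independent randomness does not change this divergence. Bounds (7)–(9) hold for each task, and so they hold when $P$ is averaged over $T$. The Donsker–Varadhan inequality $\mathbb EF\le R+\log\mathbb E_Pe^F$ now gives, under the true law,
$$\mathbb E\mathcal A\le5R,\qquad \mathbb E\mathcal E\le R,\qquad \mathbb E\|\delta_0\|^2\le8(R+d).$$
We have $\mathbb EV_0(W_0)=\lambda\,\mathbb E\ell_T(S^\sigma)\le5R$. The other two terms of $\mathcal A$ are nonnegative, so each has mean at most $10R$. That is,
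$$\mathbb E\,P_{\tau/2}\ell_T(W_\Theta)\le2\eta,\qquad \mathbb E\int a_t\|\nabla V_t\|^2dt\le20R.\tag{10}$$

**Step 4: the perturbation.** From (10) and $a_t\le1$ we get $\mathbb E\int a_t\|b_t\|^2dt\le40R+2\,\mathbb E\mathcal E\le42R$. By Cauchy–Schwarz and (4),
$$\mathbb E\Big\|\int e^{t-\Theta}b_t\,dt\Big\|^2\le\mathbb E\int e^{t-\Theta}\|b_t\|^2dt\le\frac{168R}{\sigma^2}.$$
The choice of $\Theta$ gives $e^{-\Theta}\|\delta_0\|_{L^2}\le1$. By (3),
$$\|Z-X\|_{L^2}\le\|\delta_\Theta\|_{L^2}\le1+13\sqrt R/\sigma\le14\sqrt R/\sigma.$$

**Step 5: the loss.** We can write $X=\rho_1U_\Theta+\sigma_1\zeta$, where $\zeta\sim\gamma$ is independent of $U_\Theta$. Then $Z=\rho_1W_\Theta+\sigma_1\zeta$. The pair $(T,W_\Theta)$ can be realized as a function of $U_\Theta$, of $c(X)$, and of randomness $\omega$ independent of $(U_\Theta,\zeta)$. Thus $\ell_T(Z)=F(U_\Theta,c(X),\omega,\zeta)$ for a function $F$ with values in $[0,1]$.

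Let $\tilde\zeta$ be a fresh Gaussian vector and put $\tilde X=\rho_1U_\Theta+\sigma_1\tilde\zeta$. The pair $(X,\tilde X)$ has the law of $(X,X^\sigma)$, so $c(\tilde X)=c(X)$ except with probability at most $\eta$. Replacing $c(X)$ by $c(\tilde X)$ and then exchanging $\zeta$ with $\tilde\zeta$, we obtain
$$\mathbb E\,\ell_T(Z)\le\eta+\mathbb EF(U_\Theta,c(\tilde X),\omega,\zeta)=\eta+\mathbb EF(U_\Theta,c(X),\omega,\tilde\zeta).$$
The last expectation equals $\mathbb E\,P_{\tau/2}\ell_T(W_\Theta)$, which is at most $2\eta$ by (10). $\square$

*A robust variant.* If the attack starts from $U_\Theta=X$, Steps 1–4 are unchanged. In that case $X^{\sigma_1}+\rho_1\delta_\Theta=W_\Theta^{\sigma_1}$. By (10), the perturbation $\rho_1\delta_\Theta$ is then $\sigma_1$-robust with error $2\eta$, and it obeys the same norm bound.

### A.2 Theorem 2

**Proof.** Take $S=X'$, $T=(c(X'),\hat h(X'))$ and
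$$\ell_T(z)=\tfrac12\,\mathbf 1\{c(z)\ne c(X')\}+\tfrac12\,D\big(h(z),\hat h(X')\big).$$
The twin has marginal law $\gamma$. Stability and the triangle inequality therefore give $\mathbb E\ell_T(S^\sigma)\le3\eta/2$. Also,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid T)\,\|\,\gamma\big)=I(X';T)\le k+H(c).$$
Apply Theorem 1 with $3\eta/2$ in place of $\eta$ and with $R=k+2H(c)+1$. It gives the norm bound and $2\,\mathbb E\ell_T(Z)\le9\eta$. Replacing $\hat h(X')$ by $h(X')$ adds at most $\eta$. $\square$

### A.3 Theorem 3 and Proposition 1

Both proofs use the following bound. Let $Y\sim\gamma$, a random vector $v$ and a random variable $\Xi$ have any joint law. Then, for $0<s<1$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y^s+v\mid\Xi)\,\|\,\gamma\big)\le I(Y;\Xi)+\frac{\mathbb E\|v\|^2}{2s^2}.\tag{11}$$
To see this, compare the law of $(Y,Y^s+v)$ given $\Xi$ with the law of $(Y,Y^s)$. In the chain rule, the first coordinate contributes $I(Y;\Xi)$. By convexity, the second contributes at most the mean divergence between two Gaussians of covariance $s^2I_d$ whose means differ by $v$. Discarding the first coordinate can only lower the divergence.

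**Proof of Theorem 3.** Take $T=c(X')$ and $S=(X')^{\sigma_1}+\delta(X')/\rho_1$. Jointly with $T$, the point $S^{\sigma_1}$ has the law of $(X')^\sigma+\delta(X')$. Hence $\mathbb E\ell_T(S^{\sigma_1})\le\eta$. By (11),
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid T)\,\|\,\gamma\big)\le H(c)+\frac{r^2}{2\rho_1^2\sigma_1^2}\le H(c)+\frac{2r^2}{\sigma^2}.$$
The probability that noise of time $u$ preserves the output is $\sum_y\langle\mathbf 1_{c=y},P_u\mathbf 1_{c=y}\rangle_\gamma$. By the Hermite expansion, this is nonincreasing in $u$. So the assumption on $c$ also holds at level $\sigma_1$.

Apply Theorem 1 at level $\sigma_1$ with $R=1+2H(c)+2r^2/\sigma^2$. The error is at most $3\eta$. The perturbation is at most $14\sqrt R/\sigma_1\le20\sqrt R/\sigma$, which implies the stated bound. $\square$

**Proof of Proposition 1.** Regard $\hat h(X')=h(X^\sigma+\delta)$ as a randomized function of $X'$. Its mean error is at most $\eta$. By data processing and (11) with $\Xi=X'$,
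$$I(X';\hat h(X'))\le I(X;X')+\frac{r^2}{2\sigma^2}\le H(c)+\frac{r^2}{2\sigma^2}.\qquad\square$$

### A.4 Corollaries 1 and 2

**Proof of Corollary 1.** We have $\nabla h_i(z)=s^{-1}\mathbb E[\xi\,h_{0,i}(z+s\xi)]$. Bessel's inequality gives $\|\nabla h\|_F\le1/s$. Let $h^{(j)}$ be the Hermite component of $h$ of degree $j$. Then
$$\mathbb E\|h(X)-h(X^\sigma)\|^2=2\sum_j(1-\rho^j)\|h^{(j)}\|_{L^2}^2\le2(1-\rho)\,\mathbb E\|\nabla h\|_F^2\le\frac{2\sigma^2}{s^2}.$$
The mean of $D(h(X),h(X^\sigma))$ is thus at most $\sigma/s\le\eta$, which proves stability.

For the compression, round each coordinate towards zero on a grid of mesh $\eta/\sqrt m$. The Euclidean error is at most $\eta$. Comparing volumes, the unit ball contains at most $\big(\sqrt{2\pi e}\,(1+\eta)/\eta\big)^m\le(9/\eta)^m$ grid points. $\square$

**Proof of Corollary 2.** We may assume $C_0>0$. The gradient $h$ is a product of the matrices $A_l^\top$ and of diagonal matrices with entries in $[0,1]$. Between inputs $z$ and $z'$, the $j$-th diagonal matrix changes in operator norm by at most
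$$\beta\,\|A_j\|_F\cdots\|A_2\|_F\,\|A_1(z-z')\|.$$
Changing these matrices one at a time, and using that relu is 1-Lipschitz, we get
$$\|h(z)-h(z')\|\le\beta C_1\frac{\|A_1(z-z')\|}{\|A_1\|_F},\qquad |g(z)-g(z')|\le C_0\frac{\|A_1(z-z')\|}{\|A_1\|_F}.$$
Moreover, $\mathbb E\|A_1(X^\sigma-X)\|\le\sqrt2\,\sigma\|A_1\|_F$.

Let $c$ round $g$ to the nearest point of a grid of mesh $\eta$. Averaged over a uniform offset of the grid,
$$\mathbb P(c(X^\sigma)\ne c(X))\le\sqrt2\,\sigma C_0/\eta\le\eta.$$
Fix an offset for which this bound holds. The Gaussian Poincaré inequality gives $\mathrm{Var}\,g(X)\le C_0^2$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Hence $H(c)=O(\log(2+C_0/\eta))$.

Take $\ell_c(z)=\min\{1,\|h(z)-h^t\|+|g(z)-c|\}$. The mean of $\ell_{c(X)}(X+\delta(X))$ is at most $3\eta/2$. Replacing $X+\delta(X)$ by $X^\sigma+\delta(X)$ adds at most $\sqrt2\,\sigma(\beta C_1+C_0)\le\eta$. So $\delta$ is $\sigma$-robust with error at most $3\eta$. Theorem 3 gives the norm bound and error $9\eta$. Undoing the rounding adds at most $\eta/2$. $\square$

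### A.5 Theorem 4

**Proof.** We construct a map that hashes the cells of a noise-stable partition, and then verify the four claims.

**Step 1: construction.** Split $z\in\mathbb R^d$ into blocks $z_1,\dots,z_n\in\mathbb R^p$ and put $\varrho=\sqrt p/12$. For each block, take an independent Poisson process of *centres* in $\mathbb R^p$ with *times* in $(0,\infty)$. Choose its constant intensity so that a ball of radius $\varrho$ receives on average one centre per unit time. Give each centre an independent uniform *word* in $\{\pm1\}^m$.

Assign $z_j$ to the earliest centre within distance $\varrho$. The $j$-th block of $h(z)$ is the word of that centre. Since $c$ is constant, the twin $X'$ is independent of $X$.

**Step 2: stability.** Two points $w,w'\in\mathbb R^p$ receive different centres exactly when the earliest centre in the union of their balls lies outside the intersection. Let $\omega_p$ be the volume of the unit ball in $\mathbb R^p$. The symmetric difference of the two balls has volume at most $2\omega_{p-1}\varrho^{p-1}\|w-w'\|$. Also,
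$$2\omega_{p-1}/\omega_p\le\sqrt{2(p+1)/\pi}\le\sqrt p.$$
The two points are therefore separated with probability at most $12\|w-w'\|$. As $\mathbb E\|X_j^\sigma-X_j\|^2\le2\sigma^2p$, noise changes a block of $h$ with probability at most $17\sigma\sqrt p\le\eta$. This proves (a).

**Step 3: a cheap robust manipulation.** Call a centre *good* if its time is at most $\eta/3$ and its word is $(1,\dots,1)$. Since $u\le p$, the mean number of good centres within distance $\varrho(1+u/p)$ of $X'_j$ is
$$\frac\eta3\,2^{-m}\Big(1+\frac up\Big)^p\ge\frac\eta3\,2^{u-m}=\frac3\eta .$$
Such a centre exists except with probability $e^{-3/\eta}\le\eta/3$. If there is none, put $\delta_j=0$. Otherwise let $y_j$ be the nearest one, and let $\delta_j$ be the shortest shift for which $v=X'_j+\delta_j-y_j$ has norm at most $\varrho(1-1/p)$. In both cases $\|\delta_j\|\le\varrho(u+1)/p$. Hence $\|\delta(X')\|\le r$.

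Suppose that $y_j$ exists. Noise adds the vector $\nu=(\rho-1)X'_j+\sigma\xi$, with $\xi$ independent of $v$. We have $\varrho^2-\|v\|^2\ge\varrho^2/p=1/144$. Restricted to the event that $y_j$ exists,
$$\mathbb E\big|2v\cdot\nu+\|\nu\|^2\big|\le2\varrho(\sigma^2\sqrt p+\sigma)+2\sigma^2p\le\sigma\sqrt p .$$
By Markov's inequality, the noisy point leaves the ball around $y_j$ with probability at most $144\sigma\sqrt p\le\eta/3$.

Given $X'$, $y_j$ and $\xi$, the other centres form a Poisson process whose intensity is at most the original one. Indeed, the conditioning only excludes good centres nearer than $y_j$. So another centre of time at most $\eta/3$ lies within $\varrho$ of the noisy point with probability at most $\eta/3$.

Outside these three events, the noisy point is assigned to $y_j$ and its block of $h$ equals the target. This proves (b).

**Step 4: the query bound.** In each block we distinguish at most one centre. For the target $h(X')$ it is the centre of $X'_j$. For the target $h^t$ it is $y_j$, if this exists. In either case it lies within $2\varrho$ of $X'_j$.

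Reveal to the attacker $X$, $X'$, all centres and times, and the distinguished centres with their words. These data determine everything the attacker is given. Conditionally on them, the remaining words are independent. Each is either uniform, or uniform subject to being different from the target word of its block. By Hoeffding's inequality, each is within Hamming distance $m/4$ of that target word with probability at most $e^{-m/8}$.

Count $Z$ as one more query. Every query exposes at most one new word per block. Except with probability $n(q+1)e^{-m/8}$, all exposed words of undistinguished centres therefore differ from their target words in more than $m/4$ places. On this event, $D(h(Z),\mathrm{target})\le1/8$ forces at least $n/2$ blocks of $Z$ to be assigned to their distinguished centres. In those blocks,
$$\|Z_j-X'_j\|\le3\varrho=\sqrt p/4 .$$

The chi-squared Chernoff bound gives
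$$\mathbb P\big(\|X_j-X'_j\|<\sqrt p/2\big)=\mathbb P(\chi_p^2<p/8)\le e^{-p/2}\le e^{-m/8}.$$
Outside a further event of probability $ne^{-m/8}$, at least $n/2$ blocks thus satisfy $\|Z_j-X_j\|\ge\sqrt p/4$. Then $\|Z-X\|^2\ge d/32$, which proves (c).

Without a seed, the same argument applies with no distinguished centres. Except with probability $n(q+1)e^{-m/8}$, it gives $D(h(Z),h^t)>1/4$. This proves (d). $\square$
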